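# On the Subgraph Kernel: A Sharp Threshold Between Hardness and Efficient Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subgraph kernel compares two graphs by counting their pairs of isomorphic connected subgraphs. Gärtner, Flach and Wrobel showed that it is *NP*-hard to compute for every choice of positive weights, and turned to geometrically weighted walks instead.
This paper asks what geometric weights do for the subgraph kernel itself. For each degree bound Δ ≥ 3 there is a critical weight $\gamma_c$, determined by the number of isomorphic pairs of subtrees of the Δ-regular tree. Up to and including $\gamma_c$, the kernel has a fully polynomial randomized approximation scheme. For every larger fixed weight, it is *NP*-hard to approximate within an exponential factor. The transition is resolved as well: at weight $\gamma_c e^{\delta}$, the kernel of two $n$-vertex graphs can be approximated in time $\mathrm{poly}(n)\,e^{O(\delta^2 n)}$, and the exponent is optimal under the randomized exponential time hypothesis.

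## 1 Introduction

Kernel methods can be applied to graphs once an inner product between graphs is available. The most direct choice has one feature for each connected graph $H$, namely the weighted number of copies of $H$. This *subgraph kernel* separates non-isomorphic graphs, up to isolated vertices.

Gärtner, Flach and Wrobel [7] proved that it is *NP*-hard to compute. They then made two changes: they replaced subgraphs by walks, and they gave an object with $m$ edges a decaying weight such as $\gamma^m$. The first change costs the kernel its completeness. Their hardness proof holds for all positive weights, which suggests that the second change is of no use on its own. That proof, however, subtracts exact kernel values from one another, and so says nothing about computing the kernel to within one percent.

In this paper we determine when the second change alone is enough. On graphs of bounded degree the answer is a sharp threshold in $\gamma$. We locate the threshold and determine the cost of approximation in a window around it.

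Section 1.1 states the results. Section 2 introduces notation and the critical weight. Section 3 bounds the growth of the kernel above that weight. This bound is used for the hardness results in section 4 and for the algorithms in section 5. Section 6 gives extensions, section 7 discusses related work, and section 8 concludes.

### 1.1 Motivation and Approach

Let $k_\gamma(G,G')$ count the pairs of isomorphic connected subgraphs of $G$ and $G'$, where a pair with $m\ge1$ edges has weight $\gamma^m$. For a triangle and a path with two edges, $k_\gamma=6\gamma+3\gamma^2$. Consider graphs with at most $n$ vertices and maximum degree at most Δ, and write $\gamma=\gamma_ce^\delta$ and $\delta_+=\max\{\delta,0\}$. We prove the following.

- A randomized algorithm approximates $k_\gamma$ within a factor $1\pm\varepsilon$ in time $\mathrm{poly}(n,1/\varepsilon)\,e^{O(\delta_+^2n)}$. This is polynomial as long as $\delta_+=O(\sqrt{\log n/n})$ (proposition 9).
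- For fixed $\gamma>\gamma_c$, approximation within $2^{cn}$ is *NP*-hard for some $c>0$ (corollary 1).
- If $\delta\gg\sqrt{\log n/n}$, approximation within a factor 2 is impossible in time $e^{o(\delta^2n)}$ under the randomized exponential time hypothesis (corollary 2).

Numerically, $\gamma_c\approx0.147$ for Δ = 3 and $\gamma_c\approx0.057$ for Δ = 4. The geometric walk kernel of [7] converges on cubic graphs only for $\gamma<1/9$. On such graphs the subgraph kernel can therefore be approximated at every weight for which the walk kernel exists.

The approach is to unfold subgraphs into trees. Each pair of isomorphic subgraphs is the image of a pair of isomorphic subtrees of the infinite Δ-regular tree, and $\gamma_c$ is the largest weight at which those pairs have finite total weight. Slightly above $\gamma_c$ the kernel still stays small, because a tree with many more than $\sqrt n$ edges rarely fits into an $n$-vertex graph without overlapping itself. The main technical step is to prove a quantitative form of this for every graph of bounded degree.

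## 2 Graphs and Trees

### 2.1 Basic Terminology and Notation

Fix Δ ≥ 3 and put $d=\Delta-1$. Until section 6, graphs and trees are simple, undirected, unlabeled, and of maximum degree at most Δ. We write $\|H\|$ for the number of edges of $H$, and $\mathrm{sub}(H,G)$ for the number of subgraphs of $G$ isomorphic to $H$. The positive constants $c,C$ may change from line to line and depend only on Δ. In sections 4 and 5 the input weight γ is bounded above by an arbitrary fixed constant, on which they may also depend.

**Definition 1.** *The geometric subgraph kernel is*
$$k_\gamma(G,G')=\sum_H\gamma^{\|H\|}\,\mathrm{sub}(H,G)\,\mathrm{sub}(H,G'),$$
*where $H$ ranges over the isomorphism classes of connected graphs with at least one edge.*

This is the kernel of [7, definition 2] with $\lambda_m=\gamma^{m/2}$, taken on undirected graphs.

### 2.2 Templates and Unfoldings

**Definition 2.** *A* template *is a finite, non-empty, prefix-closed set of words over $\{1,\dots,d\}$. Its* shape *is its isomorphism class as a rooted unordered tree. A shape τ has $|\tau|$ vertices, and $\pi(\tau)$ is the number of templates of that shape. The tree $T(\tau)$, which has $|\tau|$ edges, is obtained by joining a new leaf, the* foot*, to the root of τ.*

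For an unrooted tree $T$ put
$$\omega(T)=\Delta\prod_{v}\frac{d!}{(\Delta-\deg v)!},\qquad \nu(T)=\frac{\omega(T)}{|\mathrm{Aut}\,T|}.$$
Here $\omega(T)$ counts the embeddings of $T$ in the Δ-regular tree with the image of one vertex prescribed. In particular $\Delta\pi(\tau)=\omega(T(\tau))/|\mathrm{Aut}\,\tau|\ge\nu(T(\tau))$.

A tree $T$ *unfolds* a connected graph $H$ if there is a homomorphism $T\to H$ that is bijective on edges. For each arc (oriented edge) $(u,v)$ of a graph $G$, number the arcs $(v,w)$, $w\ne u$, by distinct letters from $\{1,\dots,d\}$. Assign the empty word to a starting arc α. Every word then leads to an arc or is undefined. For a template $S$, the pair $(\alpha,S)$ *traces* $H\subseteq G$ if all words of $S$ are defined and they list the edges of $H$ without repetition.

**Proposition 1.** *Every connected graph with an edge is unfolded by some $T(\tau)$. A subgraph of $G$ unfolded by $T(\tau)$ is traced by some $(\alpha,S)$ with $S$ of shape τ. If $G$ has $n$ vertices, a tree $T$ unfolds at most $n\nu(T)$ subgraphs of $G$.*

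*Proof.* Take a spanning tree, attach each remaining edge as a pendant edge at one of its ends, and choose any leaf as the foot. This gives an unfolding. An unfolding is locally injective, so it maps paths from the foot to non-backtracking walks, whose words form $S$. Finally, there are at most $n\omega(T)$ edge-injective homomorphisms $T\to G$, and $\mathrm{Aut}\,T$ acts freely on them without changing their images. □

### 2.3 The Critical Weight

**Definition 3.** *Let $f_m=\sum_{|\tau|=m}\pi(\tau)^2$ and $F(x)=\sum_{m\ge1}f_mx^m$. The* critical weight *$\gamma_c$ is the radius of convergence of $F$.*

There are at most $2^{dm}$ templates of size $m$, so $0<\gamma_c\le1$. Consider $j$-tuples whose entries are templates or empty. Let $Q_j(x)$ count the ordered pairs of such tuples with the same multiset of shapes, where $x$ marks the total size of one tuple. Then $F=xQ_d$, and $Q_j\le j!(1+F)^j$ coefficientwise. Write $Q_{d-1}=\sum_jq_jx^j$, so that $q_0=1$ and $q_j\ge(d-1)^2f_j$ for $j\ge1$.

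Put $z_\tau=\pi(\tau)^2x^{|\tau|}$ and $z_\emptyset=1$. A multiset with multiplicities $i_\tau$ contributes $j!^2\prod z_\tau^{i_\tau}/i_\tau!^2$ to $Q_j$. Define $\kappa_i$ by $\log\sum_iu^i/i!^2=\sum_i\kappa_iu^i$, and let $F_i=\sum_{\tau\ne\emptyset}z_\tau^i$. Then $\kappa_1=1$, $F_1=F$, and
$$\sum_{j\ge0}Q_j\frac{u^j}{j!^2}=\exp\Big(\sum_{i\ge1}\kappa_iu^i(1+F_i)\Big).\tag{1}$$
For Δ = 3 this gives $F=x(1+4F+2F^2-F_2)=x+4x^2+17x^3+84x^4+\cdots$. Dropping $F_2$ shows that $\gamma_c\ge1/(4+2\sqrt2)>1/9$ in this case.

**Proposition 2.**

*(a) $d^2\gamma_cQ_{d-1}(\gamma_c)=1$. In particular $\gamma_c<d^{-2}$.*

*(b) $f_m=\Theta(m^{-3/2}\gamma_c^{-m})$, and the same holds for the coefficients of each $Q_j$, $j\ge1$.*

*(c) $\sum_{\|T\|=m}\nu(T)^2=O(m^{-5/2}\gamma_c^{-m})$, where $T$ ranges over unrooted trees.*

*Proof.* Counting roots with exactly one large subtree gives $f_m\ge d^2\sum_{j\le J}q_jf_{m-1-j}$ for $m>2J+1$. If $d^2\sum_{j\le J}q_jx^{j+1}\ge1$, induction shows that $f_mx^m$ is bounded away from zero, so $x\ge\gamma_c$. By monotone convergence, $d^2\gamma_cQ_{d-1}(\gamma_c)\le1$. Hence $F(\gamma_c)<\infty$. With $\theta=(d-1)^2\gamma_c$, it also follows that $d^2\gamma_c\le1/(1+\theta)$ and $\theta<1$.

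Since $\pi(\tau)\le d^{|\tau|-1}$, we have $F_i(x)\le F(x(d^2x)^{i-1})$. So $F_2,\dots,F_d$ are analytic in a disc of radius larger than $\gamma_c$. By (1), the equation $F=xQ_d$ has the form $F=\Psi(x,F)$, where $\Psi(x,y)$ is polynomial in $y$ and analytic for $x$ in that disc. At $y=F(x)$,
$$\Psi_y=d^2xQ_{d-1},\qquad\Psi_{yy}=d^2(d-1)^2xQ_{d-2}.$$
By Pringsheim's theorem $F$ is singular at $\gamma_c$, so the implicit function theorem forces $\Psi_y=1$ there. This proves (a). At all other points of the circle $|x|=\gamma_c$ we have $|\Psi_y|<1$, because $q_0,q_1>0$. Thus $F$ is analytic at those points.

Next we show that $\Psi_x>0$ at $x=\gamma_c$. Regarding $Q_j$ as a function of the $z_\tau$, the chain rule gives
$$x\Psi_x=F-x\sum_\tau|\tau|z_\tau\Big(d^2Q_{d-1}-\frac{\partial Q_d}{\partial z_\tau}\Big).$$
The derivative $\partial Q_j/\partial z_\tau$ is obtained from $j^2Q_{j-1}$ by dividing the contribution of each multiset by $i_\tau+1$. As $1-1/(i+1)\le i/2$ for integers $i\ge0$, the bracket is at most
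$$\tfrac12d^2z_\tau\,\partial Q_{d-1}/\partial z_\tau\le\tfrac12d^2(d-1)^2z_\tau Q_{d-2}.$$
At $x=\gamma_c$ we have $d^2xQ_{d-2}\le1$ and $(d-1)^2|\tau|z_\tau\le\theta|\tau|(1+\theta)^{1-|\tau|}\le1$. Therefore $x\Psi_x\ge F/2>0$.

The conditions $\Psi_y=1$, $\Psi_x>0$ and $\Psi_{yy}>0$ imply that $F$ has a square-root singularity at $\gamma_c$. When such a singularity is the only one on the circle of convergence, the coefficients are asymptotic to $Cm^{-3/2}\gamma_c^{-m}$ [4, lemma VII.3 and chapter VI]. The claim on $Q_j$ follows from $F\le Q_j\le j!(1+F)^j$. This proves (b).

The coefficient of $x^m$ in $Q_\Delta$ counts the pairs of $m$-edge subtrees of the Δ-regular tree that are rooted at a fixed vertex and isomorphic as rooted trees. A tree $T$ with a vertex orbit $O$ contributes $(|O|\nu(T))^2$ such pairs. Since $\sum_O|O|^2\ge m+1$, (c) follows from (b). □

The numbers $f_m$ are easy to compute. Put $f_m^{(l)}=\sum_{|\tau|=m}\pi(\tau)^{2l}$. The derivation of (1), with exponent $2l$ in place of 2, expresses $f_m^{(l)}$ through the numbers $f_{m'}^{(il)}$ with $im'<m$. Those with $lm\le M$ have $O(M)$ bits and can thus be tabulated in time $\mathrm{poly}(M)$. By (b), $f_m^{-1/m}=\gamma_c+O(\log m/m)$. So $\gamma_c$ can be computed to within ε in time $\mathrm{poly}(1/\varepsilon)$.

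## 3 Growth Above the Critical Weight

Let $G$ and $G'$ have $n$ and $n'$ vertices, and let $\gamma=\gamma_ce^\delta$ with $\delta\ge0$. Proposition 1 gives
$$k_\gamma(G,G')\le\Delta^2nn'\sum_{m\le\Delta n/2}f_m\gamma^m\le Cnn'e^{\delta\Delta n/2}.\tag{2}$$
In this section we improve the exponent from $\delta n$ to $\delta^2n$.

The idea is to cut pieces with about $b\approx1/\delta$ edges off a large subgraph. Each piece can be cut off in about $\sqrt b$ places. The pieces, as edge sets of $G$, determine the whole subgraph without any record of where they were cut. By proposition 2(c), all possible pieces together have weight $O(nb^{-3/2})$. Each piece therefore contributes a factor $O(n/b^2)$. Two things have to be checked: that most shapes offer enough places to cut, and that cutting creates few new symmetries.

**Definition 4.** *Let $b$ be a positive integer and $\Lambda,\eta>0$, and put $r=\lceil\eta\sqrt b\rceil$. For a vertex $v$ of a shape τ, let $\mathrm{size}(v)$ be the number of vertices in its subtree. Call $v$* heavy *if $\mathrm{size}(v)\ge b$ and* light *otherwise. A heavy vertex is a* tip*,* unary*, or* branching *if it has zero, one, or several heavy children. The* stem *of a tip is the maximal chain of unary vertices directly above it. A shape with ℓ tips and $U$ unary vertices is* typical *if $\ell\ge1$, $|\tau|\le\Lambda\ell b$, $U\le\Lambda\ell\sqrt b$, and at least $\ell/2$ stems have at least $r$ vertices.*

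**Proposition 3.** *There are constants $c_1,\Lambda,\eta>0$ such that, for all large $b$,*
$$\sum_{\tau\text{ not typical}}\pi(\tau)^2\gamma_c^{|\tau|}e^{c_1|\tau|/(2b)}=O(1).$$

*Proof.* Shapes without tips have $|\tau|<b$ and contribute $O(1)$. Fix $\ell\ge1$, and give each pair of templates of a common shape with ℓ tips the weight
$$\gamma_c^{|\tau|}\exp\big(c_1|\tau|/b+c_1U/\sqrt b\big),\qquad c_1\le1.$$
Decompose the pair along an isomorphism, charging each light subtree to its heavy parent. We bound the total weight of the choices at each kind of heavy vertex.

A branching vertex contributes $O(1)$, since $F(\gamma_c)<\infty$ and fewer than $db$ vertices are charged to it.

At a tip, the subtree sizes $a_1,\dots,a_d<b$ sum to at least $b-1$. The largest, say $a_1$, is $\Omega(b)$. Given the others, it has at most $1+a_2+\dots+a_d$ possible values. By proposition 2(b), a tip contributes at most
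$$Cb^{-3/2}\sum_{a_2,\dots,a_d<b}(1+a_2+\dots+a_d)\prod_{i\ge2}(a_i+1)^{-3/2}=O(1/b).$$

By proposition 2(a) and (b), a unary vertex contributes at most
$$e^{c_1/\sqrt b}\,d^2\sum_{j<db}q_j\gamma_c^{j+1}e^{c_1(j+1)/b}\le e^{c_1/\sqrt b}\Big(1-\frac c{\sqrt b}+\frac{Cc_1}{\sqrt b}\Big).$$
Fix $c_1$ so small that this is $1-\Omega(1/\sqrt b)$. A chain of unary vertices then contributes $O(\sqrt b)$, and a chain restricted to fewer than $r$ vertices contributes at most $r\le2\eta\sqrt b$.

The tips and branching vertices form one of at most $C^\ell$ plane trees, with at most $2\ell-1$ chains. So the total weight is at most $C^\ell b^{-\ell}(\sqrt b)^{2\ell-1}\le C^\ell$. In the sum of the proposition, shapes with $|\tau|>\Lambda\ell b$ or $U>\Lambda\ell\sqrt b$ therefore contribute at most $C^\ell e^{-c_1\Lambda\ell/2}$. For small η, shapes with more than $\ell/2$ short stems contribute at most $C^\ell\eta^{\ell/2}$. Choose Λ and η so that both bounds are at most $2^{-\ell}$, and sum over ℓ. □

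Keep these constants. In a typical shape τ with ℓ tips, fix $g=\lceil\ell/2\rceil$ stems with at least $r$ vertices. On such a stem, let $v_0$ be the tip and $v_1,\dots,v_r$ its successive ancestors. A *cut* chooses an index $j\in\{0,\dots,r-1\}$ on each of the $g$ stems and detaches the subtree of $v_j$ together with the edge $v_jv_{j+1}$. There are $r^g$ cuts. A cut leaves a shape $\tau_0$, in which we mark the vertices $v_{j+1}$. It also produces trees $T_1,\dots,T_g$, each with at least $b$ edges and with a copy of its $v_{j+1}$ as foot.

**Proposition 4.** *For large $b$, at least half of the cuts of a typical shape satisfy*
$$\nu(T(\tau))\le C^\ell\,\pi(\tau_0)\prod_{i=1}^g\nu(T_i).$$

*Proof.* Let $I_0$ be the index in $\mathrm{Aut}\,\tau_0$ of the pointwise stabilizer of the marks. For $i\ge1$, let $I_i$ be the index in $\mathrm{Aut}\,T_i$ of the stabilizer of the foot. The product of these stabilizers embeds in $\mathrm{Aut}\,T(\tau)$, and $\omega(T(\tau))\le\omega(T(\tau_0))\prod_i\omega(T_i)$. Hence
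$$\nu(T(\tau))\le\Delta\,\pi(\tau_0)I_0\prod_{i\ge1}\nu(T_i)I_i.$$
By Markov's inequality it suffices to show that a uniformly random cut has $\mathbb E\log I_0=O(\ell)$ and $\mathbb E\log I_i=O(1)$ for $i\ge1$.

Call a vertex of a rooted tree a *twin* if it has a sibling whose subtree has the same size. Suppose that $t$ twins occur among a set of vertices and their ancestors. Choosing images from the root downwards shows that the pointwise stabilizer of the set has index at most $\Delta^t$.

Consider $\tau_0$ first. The marks and their ancestors are heavy in τ. At most $2\ell$ heavy vertices have a branching parent, and at most $U$ have a unary parent. Let $y$ be of the latter kind and an ancestor of a chosen tip. Its siblings are light, so no cut that keeps $y$ changes them. Fix the cut on all other stems. As long as $y$ is kept, its size in $\tau_0$ strictly decreases with the index $j$ on this tip's stem. So $y$ is a twin with probability at most $d/r$. The expected number of twins is at most $2\ell+dU/r=O(\ell)$.

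Now consider $T_i$, which has $a_j+1$ vertices, where $a_j=\mathrm{size}(v_j)$. Reroot it at a centroid. There are at most two centroids, so fixing one changes the index by a factor of at most 2. Apart from the neighbor of the centroid, each twin on the path to the foot yields a vertex $u$ with two distinct children $u',u''$ in the original rooting such that
$$\mathrm{size}(u')=a_j+1-\mathrm{size}(u),\qquad\mathrm{size}(u'')>a_j/2.\tag{3}$$
Here $u''$ is the child whose subtree contains the centroid.

We count the vertices $u$ that can occur for some $j$. A light subtree hanging from the stem has fewer than $a_j/2$ vertices, so $u$ is one of $v_0,\dots,v_{r-1}$ or a proper descendant of $v_0$. In the latter case $u$ and $u''$ lie on the single descending path of vertices of size greater than $a_0/2$, and (3) gives
$$a_0-\mathrm{size}(u'')>2\,(a_0-\mathrm{size}(u)).$$
Since $a_0\le db$, only $O(\log b)$ vertices of this path can occur. There are thus $O(r+\log b)=O(r)$ possible pairs $(u,u')$, and by (3) each pair determines $j$. The expected number of twins is $O(1)$. □

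**Proposition 5.** *If $G$ and $G'$ have $n$ and $n'$ vertices and $\gamma=\gamma_ce^\delta$ with $\delta\ge0$, then*
$$k_\gamma(G,G')\le Cnn'e^{C\delta^2n}.$$

*Proof.* By (2) we may assume that δ is positive and so small that $b=\lfloor c_1/(2\delta)\rfloor$ is large. Write $k_\gamma(G,G')=\sum_{H\subseteq G}\gamma^{\|H\|}\mathrm{sub}(H,G')$, and fix for each connected $H\subseteq G$ an unfolding by some $T(\tau)$. By propositions 1 and 3, the subgraphs whose shape is not typical contribute $O(nn')$.

Suppose that τ is typical with ℓ tips. Then $\gamma^{|\tau|}\le C^\ell\gamma_c^{|\tau|}$ and $\mathrm{sub}(H,G')\le n'\nu(T(\tau))$. A cut partitions the edges of $H$ into subgraphs $H_0,H_1,\dots,H_g$, unfolded by $T(\tau_0),T_1,\dots,T_g$. This list determines $H$ and the cut, and its last $g$ entries can be ordered in $g!$ ways. We average proposition 4 over the at least $r^g/2$ cuts for which it holds, and count the lists by proposition 1. The contribution of these subgraphs $H$ is at most
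$$\frac{C^\ell n'}{r^g\,g!}\Big(n\sum_{\tau_0}\pi(\tau_0)^2\gamma_c^{|\tau_0|}\Big)\Big(n\sum_{\|T\|\ge b}\nu(T)^2\gamma_c^{\|T\|}\Big)^g\le\frac{nn'}{g!}\Big(\frac{Cn}{b^2}\Big)^g,$$
where we used proposition 2(c), $r\ge\eta\sqrt b$ and $\ell\le2g$. Summing over ℓ gives at most $2nn'e^{Cn/b^2}$. □

## 4 Hardness of Approximation

In this section $\gamma=\gamma_ce^\delta$ with $\delta>0$. We reduce from the following problem. Given a graph $R$ with $s$ vertices and maximum degree 3, and two vertices $u,v$ of degree at most 2, is there a Hamiltonian path from $u$ to $v$?

Hamiltonicity of a cubic graph reduces to three such questions, so the problem is *NP*-hard [6]. Without its planarizing step, the reduction of [6] from 3-SAT has linear size. The *randomized exponential time hypothesis* (rETH) states that 3-SAT has no randomized algorithm that is subexponential in the number of variables. By the sparsification lemma [8], it excludes randomized time $2^{o(s)}$ for our problem.

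Choose an integer $t$ with $1/\delta\le t=O(1/\delta)$. By section 2.3 this takes time polynomial in $1/\delta$ and the length of γ. For a large integer constant $A\ge16$, put
$$h=A\lceil\log_2 2t\rceil,\qquad a=th,\qquad N=8\Delta t^2h.$$

**Proposition 6.** *A randomized algorithm constructs, in time $\mathrm{poly}(t)$, a graph $X$ on $N$ vertices with a root $o$ of degree at most $d$, such that the following holds with probability at least $(2t)^{-C}$. There are at least $2^h\gamma^{-(a+1)}$ pairs of $a$-vertex subtrees of $X$ that contain $o$ and are isomorphic as rooted trees.*

*Proof.* Take Δ independent uniform perfect matchings on $N$ vertices. Let $X$ consist of the pairs that lie in exactly one matching, omitting the edge of the last matching at $o$. Identify the infinite $d$-ary tree with the sequences of matchings that do not start with the last one and have no immediate repetition. A template *succeeds* if following these sequences from $o$ embeds it in $X$. Distinct successful templates give distinct subtrees.

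Expose a template of size $a$ edge by edge. Each step reaches a new vertex with probability at least $1-a/N$. Given that all steps do, some template edge lies in a second matching with probability at most $a\Delta/(N-a)\le1/2$. So the template succeeds with probability at least $p=\frac12e^{-2a^2/N}$, and $p^2\ge\frac14e^{-h/6}$.

Let $Y$ count the pairs of successful templates of size $a$ and equal shape. Then $Y\le f_a$, and Jensen's inequality, applied to each shape, gives $\mathbb EY\ge p^2f_a$. Thus $Y\ge p^2f_a/2$ with probability at least $p^2/2\ge(2t)^{-C}$. In that event, since $\delta a\ge h$,
$$\gamma^{a+1}Y\ge c\,(th)^{-3/2}e^{5h/6}\ge2^h$$
for large $A$. □

We now build the instance. Put $w=\lceil s/h\rceil$ and $\sigma=wh$, so that $\max\{s,h\}\le\sigma\le s+h$. Let $K$ be a constant to be chosen below. The other constants will not depend on it.

**Definition 5.** *A* block *is a path with $w$ edges in which every vertex but the first is joined to the root of its own copy of $X$. An* arm *consists of $K^2$ blocks, the last path vertex of each being the first of the next. The* backbone *has* junctions *$y_1,\dots,y_K$. Between $y_i$ and $y_{i+1}$ lies a copy of $R$, with an edge from $y_i$ to $u$ and a path of $Ks$ edges from $v$ to $y_{i+1}$. The graph $G$ is the backbone with one arm starting at each junction. The graph $G'$ is built in the same way, with $R$ replaced by an $s$-vertex path from $u$ to $v$.*

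Both graphs have maximum degree at most Δ and $n=O(K^3t^2\sigma)$ vertices.

**Proposition 7.** *There is a constant $K$ such that the following holds for all large $s$.*

*(a) If $R$ has a Hamiltonian $u$–$v$ path and $X$ has the property in proposition 6, then $k_\gamma(G,G')\ge2^{0.9K^3\sigma}$.*

*(b) If $R$ has no such path, then $k_\gamma(G,G')\le2^{0.6K^3\sigma}$ for every $X$.*

*Proof.* Put $L=(K+1)s$.

(a) In both graphs take a Hamiltonian path of the backbone from $y_1$ to $y_K$, together with the paths of all blocks. At each of the $K^3w$ positions of $X$, attach any pair of isomorphic rooted subtrees with $a$ vertices. Each position accounts for $a+1$ edges. The resulting pairs are distinct and have total weight at least $\gamma^{(K-1)L}2^{K^3\sigma}\ge2^{K^3\sigma-CK^2\sigma}$. This gives (a) for large $K$.

(b) Let $H\subseteq G$ and $H'\subseteq G'$ be connected and isomorphic. Let $D$ be the largest number of edges that either of them has in a single block. Call a vertex of $H$ a *hub* if it lies in three edge-disjoint connected subgraphs of $H$, each with more than $D+2s$ edges. Define the hubs of $H'$ in the same way. Isomorphisms preserve hubs.

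Every hub is a junction. Indeed, any other vertex lies in a vertex set with at most two leaving edges, inside which the subgraph has at most $D+2s$ edges. This set is a block without its first vertex, a copy of $R$ or of its replacement, or a single vertex of degree 2. Each of the three subgraphs would need its own leaving edge.

There is at most one hub. Suppose that $y_i$ and $y_{i+j}$ are hubs of $H$. As $R$ has no Hamiltonian $u$–$v$ path, a path between them has length less than $jL$. Its length is also at least $jKs>(j-1)L$. Its image in $H'$ joins two junctions of $G'$ and so has length divisible by $L$, a contradiction.

If $H$ had more than $D+2s$ edges in each of four arms, the junctions of the middle two would both be hubs. So there are at most three such arms, and the same holds for $H'$.

Suppose that $D$ is attained by $H$, in a block $B^*$. The other case is symmetric. Let $Z$ be the union of the backbone and three arms that include all the arms just mentioned. Then
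$$\|H\|\le\|H\cap Z\|+K\|H\cap B^*\|+2Ks.\tag{4}$$
There are at most $K^6$ choices of $Z$ and $B^*$; fix one. Call the backbone and the $K^3$ blocks *parts*. For a part $B$, let $\delta_B=\delta$ if $B\subseteq Z$ and $\delta_B=0$ otherwise, and then increase $\delta_{B^*}$ by $K\delta$. With $\gamma_B=\gamma_ce^{\delta_B}$, (4) gives
$$\gamma^{\|H\|}\le e^{2\delta Ks}\prod_B\gamma_B^{\|H\cap B\|}.$$
A path between two vertices of a part stays in that part. So the edges of $H$ in $B$, if there are any, form a connected graph $H\cap B$. Every copy of $H$ is a union of copies of these graphs, so $\mathrm{sub}(H,G')\le\prod_B\mathrm{sub}(H\cap B,G')$, with a factor 1 for empty intersections. By proposition 5, the pairs under consideration have total weight at most
$$e^{2\delta Ks}\prod_B\big(1+k_{\gamma_B}(B,G')\big)\le e^{2\delta Ks}(Cn^2)^{K^3+1}\exp\Big(C\sum_B\delta_B^2|\mathcal V(B)|\Big).$$
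A block has $O(\sigma/\delta^2)$ vertices and the backbone has at most $K^2s$. The sum in the exponent is therefore $O\big((3K^2+(K+1)^2)\sigma\big)=O(K^2\sigma)$. Since $t^4\le2^{\sigma/4}$, we have $Cn^2\le2^{\sigma/2}$ once $s$ is large in terms of $K$. Altogether $k_\gamma(G,G')\le2^{K^3\sigma/2+CK^2\sigma}$, which gives (b) for large $K$. □

**Corollary 1.** *For each fixed $\gamma>\gamma_c$ there is a $c>0$ such that approximating $k_\gamma$ on $n$-vertex graphs within a factor $2^{cn}$ is NP-hard.*

*Proof.* Here $t$ is a constant, so a suitable $X$ can be built into the reduction. Then $n=O(\sigma)$, and proposition 7 applies. □

**Corollary 2.** *Let $\gamma(n)=\gamma_ce^{\delta(n)}>\gamma_c$ be a non-increasing rational sequence, computable in time $\mathrm{poly}(n)$, with $\delta(n)^2n/\log n\to\infty$. Under rETH, no randomized algorithm approximates $k_{\gamma(n)}$ on $n$-vertex graphs within a factor 2 in time $e^{o(\delta(n)^2n)}$. If $\delta(n)\ge n^{-1/2+\varepsilon}$ for some $\varepsilon>0$, polynomial time is impossible unless NP = RP.*

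*Proof.* Given $R$, take the least $n$ for which the construction with weight $\gamma(n)$ has at most $n$ vertices. Such an $n$ exists because $\delta(n)^2n/\log n\to\infty$. Pad both graphs with isolated vertices, which does not change the kernel. Minimality of $n$ and monotonicity of δ give $\delta(n)^2n=O(s+\log n)$. Hence $\delta(n)^2n=O(s)$ and $\log n=o(s)$.

Run the supposed algorithm, with its error probability reduced by repetition, on $\mathrm{poly}(n)$ independent choices of $X$. By propositions 6 and 7 this decides the Hamiltonian path problem in time $2^{o(s)}$. If $\delta(n)\ge n^{-1/2+\varepsilon}$, then $n=\mathrm{poly}(s)$. A polynomial algorithm would then give *NP* ⊆ *BPP*, and so *NP* = *RP*. □

## 5 Efficient Approximation

The algorithm samples pairs of templates and checks whether they trace isomorphic subgraphs. Equation (1) has negative terms, so it does not directly describe a sampler.

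**Proposition 8.** *A uniformly random pair of templates of size $m$ and equal shape can be generated in expected time $\mathrm{poly}(m)$.*

*Proof.* Restricting (1) to the shapes of one size $i$ gives, in terms of the $f_i^{(l)}$, the number of pairs of $j$-tuples of size-$i$ templates with equal multisets of shapes. We can therefore choose the sizes of the subtrees in the $d$ slots of both roots with the correct probabilities. There are only polynomially many possibilities.

Treat each positive size separately. If it occurs $j$ times at each root, generate $j$ independent pairs of that size recursively and permute their second components uniformly at random. Accept with probability $1/\prod_\tau i_\tau!$, where the $i_\tau$ are the multiplicities of the shapes drawn. Otherwise repeat, for this size only. Each pair of $j$-tuples arises from exactly $\prod_\tau i_\tau!$ permutations, so the accepted pair is uniform.

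The expected number of attempts is at most $d!$. Rejection is possible only if $j\ge2$, and then the size is less than $m/2$. By induction, the expected number of recursive calls is at most $m\,(d!)^{\log_2m}$. □

**Proposition 9.** *Given graphs $G,G'$ with at most $n$ vertices, a rational $\gamma=\gamma_ce^\delta$ and $\varepsilon\in(0,1)$, a randomized algorithm computes $k_\gamma(G,G')$ within a factor $1\pm\varepsilon$ with probability at least 3/4. Its running time is $e^{O(\delta_+^2n)}$ times a polynomial in $1/\varepsilon$ and the input length. For fixed $\gamma<\gamma_c$ there is a deterministic algorithm running in time $\mathrm{poly}(n,1/\varepsilon)$.*

*Proof.* We may assume that both graphs have an edge. Single edges then contribute $\gamma\|G\|\|G'\|\ge\gamma$ to the kernel.

Put $\beta=\delta_++\sqrt{\log(2n/\varepsilon)/n}$. By section 2.3 we can compute β within a factor 2, which is all that is needed. By proposition 5 at weight $\gamma_ce^{2\beta}$, the subgraphs with more than $M$ edges contribute at most
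$$C\gamma\, n^2\exp(C\beta^2n-\beta M).$$
This is at most $\varepsilon\gamma/3$ for a suitable $M=O(\beta n)$. It remains to estimate the part $k^{\le M}$ of the kernel that comes from subgraphs with at most $M$ edges.

Consider the quadruples $(\alpha,S,\alpha',S')$ in which α and α′ are arcs of $G$ and $G'$, and $S$ and $S'$ are templates of equal shape and size $m\le M$. Give such a quadruple the weight $\gamma^m$. The total weight
$$W=4\|G\|\|G'\|\sum_{m\le M}f_m\gamma^m\le Ce^{\delta_+M}k^{\le M}$$
can be computed exactly. By proposition 8 we can sample quadruples in proportion to their weights.

Assign to each isomorphic pair $(H,H')$ one *canonical* quadruple as follows. Unfold $H$ by a fixed rule. Compute an isomorphism $H\to H'$ by Luks's deterministic polynomial-time algorithm for graphs of bounded degree [13]. Then take the two traces given by proposition 1. A quadruple determines the subgraphs it traces, so one can test in polynomial time whether it is canonical.

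A random quadruple is canonical with probability $k^{\le M}/W\ge ce^{-\delta_+M}$. By Chebyshev's inequality, $O(\varepsilon^{-2}e^{\delta_+M})$ samples estimate this probability within a factor $1\pm\varepsilon/3$, with probability at least 7/8. Since $\delta_+M=O(\delta_+^2n+\log(2n/\varepsilon))$, the expected running time is as claimed. Stopping after eight times that bound makes it a worst-case bound.

For fixed $\gamma<\gamma_c$, the subgraphs with more than $M$ edges contribute at most $Cn^2(\gamma/\gamma_c)^M$. So $M=O(\log(2n/\varepsilon))$ suffices, and all $n^22^{O(M)}$ quadruples can be enumerated. □

For $\gamma\le\gamma_c$ the algorithm uses only $O(\varepsilon^{-2})$ samples, however large the graphs are.

## 6 Extensions

### 6.1 Other Weight Sequences

Consider the subgraph kernel with positive rational weights $\lambda_m^2$ in place of $\gamma^m$. Suppose that they are computable in time $\mathrm{poly}(m)$ and that $\lambda_m^{2/m}\to\gamma$.

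If $\gamma>\gamma_c$, the kernel is within a factor $e^{o(n)}$ of $k_\gamma$, so corollary 1 still holds. If $\gamma<\gamma_c$, the weights are dominated by a subcritical geometric sequence, so the deterministic algorithm still works. In particular, the exponential weights $\beta^m/m!$ that [7] uses for walks make the subgraph kernel approximable under every degree bound. No geometric weight does this, since $\gamma_c<(\Delta-1)^{-2}$.

### 6.2 Labels and Orientations

Suppose that vertices and edges carry labels, or that each edge carries an orientation, and that isomorphisms must preserve them. The isomorphic pairs are then a subset of those of the underlying graphs. All upper bounds remain valid, and Luks's algorithm still applies. The kernel is either zero or at least γ, so proposition 9 holds with $O(n^2)$ times as many samples. The hardness results apply to labeled undirected graphs, as they need only one label.

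## 7 Discussion and Related Work

The subgraph kernel, its exact hardness, and the use of Hamiltonian paths to prove it come from [7]. Later kernels based on subgraphs obtain polynomial time by bounding the size of the patterns, as in the graphlet kernel [17] and the subgraph matching kernel [11]. We know of no earlier threshold for approximating the kernel with patterns of all sizes.

The closest result is due to Read-McFarland and Štefankovič [16], with faster algorithms by Blanca, Cannon and Perkins [1]. They sample a connected induced subgraph of a single graph with probability proportional to $\lambda^{\text{size}}$. This is easy for fixed λ below $(\Delta-2)^{\Delta-2}/(\Delta-1)^{\Delta-1}$, and hard for fixed λ between that value and 1. There, too, the regular tree determines the threshold. The kernel adds an isomorphism constraint between two graphs, which changes the threshold and brings in the symmetries handled by propositions 2, 4 and 8. Our results also cover the critical weight itself and give the complexity throughout the window above it.

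The model for such computational thresholds is the work of Weitz [19] and Sly [18] on independent sets. Critical windows for spin systems have recently been studied by Galanis, Štefankovič and Vigoda [5] and by Ju, Liu and Yin [9]. The running times in [9] also carry a factor $e^{O(\delta^2n)}$, obtained there from Markov chains.

Several ingredients have precedents. Bóna and Flajolet [2] and Olsson [15] studied the probability that two random trees are isomorphic, and proposition 2 follows their use of generating functions and singularity analysis. Counting by canonical representatives is the method of Karp, Luby and Madras [10]. Counting the many ways to join or separate lattice trees goes back at least to Madras [14]. A window of width $n^{-1/2}$ for trees and connected subgraphs of the complete graph was established by Liu and Slade [12]. Dozier [3] proved a birthday paradox for non-backtracking walks on arbitrary regular graphs. Proposition 5 is a statement of that kind for trees, and proposition 7(a) shows that its exponent has the right order.

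## 8 Conclusions and Future Work

On graphs of bounded degree, geometric weights make the subgraph kernel efficiently approximable without removing any of its features. Unless *NP* = *RP*, the fixed weights that achieve this are exactly those with $\gamma\le\gamma_c$. Above the threshold the cost grows as $e^{\Theta(\delta^2n)}$, up to polynomial factors and assuming rETH.

All results here concern relative error. Whether the normalized kernel can be approximated with small additive error above $\gamma_c$ remains open. We have not optimized the polynomial factors, and have not tested whether weights near $\gamma_c$ give good predictions on molecular data.
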